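# A double projection algorithm with doubly exponential convergence for subanalytic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Y. He proved that a double projection algorithm converges when the mapping is continuous, the variational inequality is solvable and every solution is a Minty solution. He obtained the rate $O(i^{-1/2})$ under Lipschitz continuity and an error bound. We combine double projection steps with extrapolation along a regularization path. Each iteration uses at most three values of the mapping and three projections, and no derivatives. The method converges under He's basic assumptions, and converges linearly under his two additional ones. Our main result is that, if the mapping and the feasible set are subanalytic, both additional assumptions can be dropped and the error is eventually at most $2^{-\theta^i}$ for some $\theta>1$. A second method, whose cost is exponential in the dimension, has a rate of the same form on every solvable continuous subanalytic problem, with no Minty condition. Apart from the value of $\theta$, no deterministic method using only values of the mapping can do better. The rates are asymptotic, assume exact arithmetic, and have constants that depend on the problem.

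*MSC:* 90C33; 65K15; 32B20

*Keywords:* Variational inequalities; Projection algorithm; Subanalytic mapping; Superlinear convergence

## 1. Introduction

Given a nonempty closed convex set $C\subset\mathbb R^n$ and a continuous mapping $F:C\to\mathbb R^n$, the variational inequality asks for a point $x^*\in C$ with

$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in C.\tag{1}$$

Its solution set $S$ is always assumed nonempty. Unless stated otherwise, we also assume that every solution is a Minty solution:

$$\langle F(y),y-x^*\rangle\ge0\quad\text{for all }y\in C,\ x^*\in S.\tag{2}$$

Pseudomonotone mappings have this property.

Building on Solodov and Svaiter [15], He [10] gave a double projection algorithm that converges under (2). Theorem 3.2 of [10] gives $\operatorname{dist}(x_i,S)=O(i^{-1/2})$ when $F$ is Lipschitz continuous and a local error bound holds. Under these two hypotheses other projection methods converge linearly [16,19]. Ye and He [20] later obtained convergence when just one Minty solution exists. In that setting, for Lipschitz $F$ and compact $C$, the ellipsoid method of [1] reaches gap $\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$.

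Superlinear rates for general nonsmooth problems have been derived from nonsingular generalized Jacobians [2], or from an error bound together with a smoothness assumption [4,8,12,18]. Degenerate solutions have also been treated by extrapolation along a path, for analytic equations [13], linear complementarity problems [17] and polynomial systems of corank one [11].

Call problem (1) *subanalytic* if $C$ and the graph of $F$ are subanalytic sets. This covers semialgebraic data, and data assembled from real-analytic functions, maxima, minima and positive rational powers. For such problems we prove that $O(\log\log(1/\varepsilon))$ values of $F$ and projections suffice to come within distance $\varepsilon$ of a solution (Theorem 3.3). We need no Lipschitz continuity, error bound, monotonicity or isolatedness of solutions. With a more expensive method, (2) can be removed as well (Theorem 3.4). We know of no published superlinear rate in this generality. Theorems 3.1 and 3.2, whose proofs are standard, show that the first method also retains the convergence result of [10] and improves its rate when the problem is not subanalytic.

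Several ingredients are borrowed. The projection step is of the type studied in [16], and the normal map is due to Robinson [14]. Extrapolating a Puiseux series is the idea of the power series endgame [13], which, with [11], is the closest earlier work. Making a path regular by a generic perturbation goes back to [5]. Our contribution is to construct paths that avoid the nonsmooth and singular points of a subanalytic problem, and to show that the path parameter can then be squared at a fixed cost in function values. Both methods search through a list of parameters. We give no bound on the length of this search or on $\theta$, and we make no claim of practical efficiency.

Section 2 contains the algorithms and the lemmas, Section 3 the convergence theorems, and Section 4 three examples, including a lower bound.

## 2. Algorithms and preliminary results

Let $\Pi$ be the projector onto $C$. For $x\in C$ and $\mu>0$ put $r_\mu(x):=x-\Pi(x-\mu F(x))$ and $\rho(x):=\|r_1(x)\|$. Then $S$ is the zero set of $\rho$. Monotonicity of the normal cone gives $\langle r_\mu/\mu-r_1,r_1-r_\mu\rangle\ge0$. Hence $(\|r_\mu\|-\rho)(\|r_\mu\|-\mu\rho)\le0$, that is,

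$$\min\{1,\mu\}\rho(x)\le\|r_\mu(x)\|\le\max\{1,\mu\}\rho(x).\tag{3}$$

The normal map is $N(z):=F(\Pi z)+z-\Pi z$, for $z\in\mathbb R^n$. If $x\in S$, then $N(x-F(x))=0$. Since $r_1(\Pi z)=\Pi z-\Pi(z-N(z))$, we have

$$\rho(\Pi z)\le\|N(z)\|.\tag{4}$$

The first procedure attempts to move along a path of zeros of a continuous mapping $H:\mathbb R^\nu\times\mathbb R\to\mathbb R^\nu$, from the parameter $s$ to $s^2$.

**Procedure A.** The input is $H$, an integer $m\ge2$, a point $z$ and $s\in(0,1/4]$.

*Step A1.* Form the matrix $A$ with columns $s^{-m}(H(z+s^m\mathbf e_l,s)-H(z,s))$, where $\mathbf e_1,\dots,\mathbf e_\nu$ are the unit vectors. If $A$ is singular, fail.

*Step A2.* For $j=0,\dots,2m$ put $\sigma_j:=s+js^m$. Starting from $w=z$, apply $w\leftarrow w-A^{-1}H(w,\sigma_j)$ exactly $2m^2$ times, and call the result $w_j$.

*Step A3.* Let $Q$ be the polynomial of degree at most $2m$ with $Q(\sigma_j)=w_j$, and put $z^+:=Q(s^2)$. If $\|z^+-z\|>\sqrt s$, fail. Otherwise replace $(z,s)$ by $(z^+,s^2)$.

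The number of evaluations of $H$ is at most $\nu+1+2m^2(2m+1)$, whatever the value of $s$. Suppose the procedure is repeated forever without failure, producing pairs $(z_l,s_l)$. Then $s_l\le4^{-2^l}$, and the test in Step A3 shows that $z_l$ has a limit $z_\infty$ with

$$\|z_l-z_\infty\|\le2^{1-2^l}.\tag{5}$$

**Procedure B.** Fix a list of all tuples $(a,d,m,s,\eta)$ with $a\in\mathbb Q^n$, $\|a\|\le1$, integers $d\ge1$ and $m\ge2$, and rationals $s\in(0,1/4]$ and $\eta>0$.

*Step B1.* Take the next tuple, define

$$H(z,\sigma):=N(z)+\sigma^d\,\Pi z-\sigma^{2d}a,\tag{6}$$

and find a point $z$ with $\|H(z,s)\|\le\eta$.

*Step B2.* Apply Procedure A. If it fails, or if the new pair has $\|H(z,s)\|>s^{2d}$, go to Step B1. Otherwise *report* the pair $(y,\tau):=(\Pi z,s^d)$ and repeat Step B2.

The mapping $H(\cdot,s)$ is the normal map of a Tikhonov regularization of (1). It has a zero by Lemma 2.2 below, so Step B1 can be completed by running through $\mathbb Q^n$. The proofs do not depend on how the point $z$ is found. When $F$ is monotone, Step B1 amounts to solving a strongly monotone problem to a fixed accuracy.

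**Algorithm 2.1.** Take $x_0\in C$, $\beta_0=1$ and $i=0$.

*Step 1.* Advance Procedure B by one evaluation of $H$. If it now reports $(y,\tau)$ with $\tau\le2^{-i}$, set $x_{i+1}=y$, $\beta_{i+1}=1$ (a *restart*) and go to Step 4.

*Step 2.* Compute $p_i=\Pi(x_i-\beta_iF(x_i))$, and stop if $p_i=x_i$. Test whether

$$\beta_i\|F(x_i)-F(p_i)\|\le\tfrac12\|x_i-p_i\|.\tag{7}$$

If not, set $x_{i+1}=x_i$, $\beta_{i+1}=\beta_i/2$ (a *null step*) and go to Step 4.

*Step 3.* With $g_i:=x_i-p_i-\beta_i(F(x_i)-F(p_i))$, make the *serious step*

$$x_{i+1}=\Pi\Big(x_i-\frac{\langle g_i,x_i-p_i\rangle}{\|g_i\|^2}g_i\Big),\qquad\beta_{i+1}=1.$$

*Step 4.* Increase $i$ by one and go to Step 1.

If the algorithm stops, then $x_i\in S$. In [10] an iteration contains a whole linesearch and a projection onto the intersection of $C$ with a half-space. Here every trial stepsize counts as an iteration, so an iteration needs at most three values of $F$ and three projections onto $C$.

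**Lemma 2.1.** (i) *At a serious step, for every $x^*\in S$,*

$$\|x_{i+1}-x^*\|^2\le\|x_i-x^*\|^2-\beta_i^2\rho(x_i)^2/9.\tag{8}$$

(ii) *For every compact $D\subset C$ and $\varepsilon>0$ there is $\bar\beta>0$ such that (7) holds whenever $x_i\in D$, $\rho(x_i)\ge\varepsilon$ and $\beta_i\le\bar\beta$.*

**Proof.** (i) The vector $g_i-\beta_iF(p_i)$ is normal to $C$ at $p_i$. With (2), this shows that $S$ lies in the half-space $T:=\{v:\langle g_i,v-p_i\rangle\le0\}$. By (7), $\langle g_i,x_i-p_i\rangle\ge\frac12\|x_i-p_i\|^2>0$ and $\|g_i\|\le\frac32\|x_i-p_i\|$. Thus (3) gives

$$\operatorname{dist}(x_i,T)\ge\|x_i-p_i\|/3\ge\beta_i\rho(x_i)/3.$$

The point $x_{i+1}$ arises by projecting $x_i$ onto $T$ and then onto $C$. The first projection reduces the squared distance to $x^*$ by at least $\operatorname{dist}^2(x_i,T)$, and the second does not increase it.

(ii) We have $\|x_i-p_i\|\le\beta_i\|F(x_i)\|$. For small $\beta_i$, uniform continuity on compact sets gives $\|F(x_i)-F(p_i)\|\le\varepsilon/2$. On the other hand, $\|x_i-p_i\|\ge\beta_i\varepsilon$ by (3). □

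Let $x^\dagger$ be an element of least norm in $S$. For $0<\tau\le1$ and $\|a\|\le1$ consider the inequality

$$\|N(z)+\tau\Pi z-\tau^2a\|\le\tau^2.\tag{9}$$

Every report of Procedure B comes from a solution of (9).

**Lemma 2.2.** *The left side of (9) vanishes for some $z$. There is $K$, independent of $\tau$ and $a$, such that (9) implies $\|z\|\le K$ and $\rho(\Pi z)\le K\tau$. Along any sequence of triples $(z,\tau,a)$ satisfying (9) with $\tau\to0$, we have $\Pi z\to x^\dagger$.*

**Proof.** Put $F_\tau(x):=F(x)+\tau x-\tau^2a$. The variational inequality for $F_\tau$ on the compact convex set $\{x\in C:\|x-x^\dagger\|\le\|x^\dagger\|+2\}$ has a solution $u$ [9, Corollary 2.2.5]. Testing it with $x^\dagger$ and using (2) gives $\langle u-\tau a,u-x^\dagger\rangle\le0$, so $\|u-x^\dagger\|\le\|x^\dagger\|+1$. The added constraint is therefore inactive, and $u$ solves the problem on $C$. The point $z=u-F_\tau(u)$ proves the first claim.

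Now let (9) hold and put $y=\Pi z$. Since $z-y$ is normal to $C$ at $y$, (2) gives $\langle N(z),y-x^\dagger\rangle\ge0$. Also $\|N(z)+\tau y\|\le2\tau^2$. Hence

$$\langle y,y-x^\dagger\rangle\le2\tau\|y-x^\dagger\|.\tag{10}$$

This implies $\|y-x^\dagger\|\le\|x^\dagger\|+2$. Consequently $\|N(z)\|=O(\tau)$ and $z=N(z)+y-F(y)$ is bounded. The second claim follows from (4).

As $\tau\to0$, any accumulation point $\bar y$ of the points $y$ lies in $S$, and $\langle\bar y,\bar y-x^\dagger\rangle\le0$ by (10). Thus $\|x^\dagger\|^2\ge\|\bar y\|^2+\|x^\dagger-\bar y\|^2$, which forces $\bar y=x^\dagger$. □

We call a set *definable* if it is globally subanalytic, and a mapping definable if its graph is. We use the following standard facts [6,7].

- **(D1)** Semialgebraic sets and bounded subanalytic sets are definable. So is every set described by a first-order formula involving definable sets. Definable sets are Borel.
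- **(D2)** A definable set has finitely many connected components. The number of components of its sections is uniformly bounded.
- **(D3)** A definable family of nonempty sets has a definable selection.
- **(D4)** A definable mapping on an open set is $C^2$ near every point outside a definable null set. A definable null set in $\mathbb R^\nu$ is nowhere dense, and its image under a definable mapping into $\mathbb R^\nu$ is null.
- **(D5)** Let $g$ be a definable function on $(0,\varepsilon)$. If $g>0$, then $s^M<g(s)<s^{-M}$ for some integer $M\ge1$ and all small $s$. If $g$ is bounded, then for some integer $d\ge1$ the function $g(s^d)$ agrees, for small $s>0$, with a function analytic at $0$.
- **(D6)** A continuous definable mapping on a compact set is Hölder continuous.

If (1) is subanalytic, then by (D1) the restrictions of $\Pi$ and $N$ to any ball are definable.

A *regular branch* of $H$ is a mapping $\zeta$, analytic near $0$, with the following properties for all small $s>0$: $H(\zeta(s),s)=0$, $H$ is $C^2$ near $(\zeta(s),s)$, and the partial Jacobian $H_z(\zeta(s),s)$ is nonsingular. No smoothness or nonsingularity of $H$ is required at $s=0$.

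**Lemma 2.3.** *Let $H$ be continuous and definable on every ball, and let $\zeta$ be a regular branch. For each sufficiently large $m$ there is $\bar s>0$ such that, if $0<s\le\bar s$ and $\|z-\zeta(s)\|\le s^m$, then Procedure A does not fail and $\|z^+-\zeta(s^2)\|\le(s^2)^m$.*

**Proof.** Let $\delta(s)$ be the distance, truncated at $1$, from $(\zeta(s),s)$ to the closed set of points near which $H$ is not $C^2$. For small $s$ this function is positive and definable. The maximum of $\|H''\|$ on the closed ball of radius $\delta(s)/2$ about $(\zeta(s),s)$ is finite and definable in $s$. So is $\|J^{-1}\|$, where $J:=H_z(\zeta(s),s)$. By (D5) there is $M$ such that, for small $s$,

$$\|J^{-1}\|\le s^{-M},\qquad\|H''\|\le s^{-M}\ \text{ within distance }s^M\text{ of }(\zeta(s),s).$$

Fix $m\ge2M+3$. Below, $s$ is small and the constants in $O(\cdot)$ are independent of $s$ and $z$.

Let $U$ be the closed ball of radius $s^{m-1}$ about $(\zeta(s),s)$. On $U$ we have $\|H_z-J\|\le s^{m-1-M}$. The segments used to form $A$ lie in $U$, so $\|A-J\|=O(s^{m-1-M})$. Therefore $A$ is nonsingular, $\|A^{-1}\|\le2s^{-M}$, and

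$$\|I-A^{-1}H_z\|=O(s^{m-1-2M})\le s\quad\text{on }U.\tag{11}$$

Since $\zeta$ is Lipschitz near $0$, we have $\|z-\zeta(\sigma_j)\|=O(s^m)$. Hence $U$ contains every point $(w,\sigma_j)$ with $\|w-\zeta(\sigma_j)\|\le\|z-\zeta(\sigma_j)\|$. By (11) and $H(\zeta(\sigma_j),\sigma_j)=0$, each update in Step A2 multiplies the distance to $\zeta(\sigma_j)$ by at most $s$. Thus

$$\|w_j-\zeta(\sigma_j)\|=O(s^{2m^2+m}).$$

The nodes $\sigma_j$ are at least $s^m$ apart and lie within $2s$ of $s^2$. Each Lagrange basis polynomial is therefore at most $(2s)^{2m}s^{-2m^2}$ in absolute value at $s^2$. So $z^+$ differs by $O(s^{3m})$ from the value at $s^2$ of the polynomial interpolating the exact data $\zeta(\sigma_j)$. By the interpolation remainder formula, that value differs from $\zeta(s^2)$ by $O(s^{2m+1})$. It follows that $\|z^+-\zeta(s^2)\|\le s^{2m}$. Finally, $\|z^+-z\|=O(s)\le\sqrt s$. □

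**Lemma 2.4.** *Let (1) be subanalytic. There are $a\in\mathbb Q^n$ with $\|a\|\le1$, an integer $d\ge1$, and regular branches $\zeta_1,\dots,\zeta_k$ of the mapping (6) such that, for small $s>0$, the zeros of $H(\cdot,s)$ are exactly $\zeta_1(s),\dots,\zeta_k(s)$.*

**Proof.** Let $B$ be the open ball of radius $K+1$ about $0$. Let $\Sigma\subset B$ consist of the points near which $N$ or $\Pi$ is not $C^2$. For $\tau\in(0,1]$, let $V_\tau$ be the set of values that $N+\tau\Pi$ takes on $\Sigma$ or at its critical points in $B\setminus\Sigma$. By (D4) and Sard's theorem, $V_\tau$ is null. By Fubini's theorem, so is the definable set $E:=\{(a,\tau):\tau^2a\in V_\tau\}$.

Let $E_0$ be the definable set of those $a$ for which $(a,\tau)\in E$ for arbitrarily small $\tau$. By (D2), the section of $E$ over each $a\in E_0$ contains an interval. Hence $E_0$ is null, and so nowhere dense. Choose a rational $a\notin E_0$ in the unit ball.

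By Lemma 2.2, the solutions of $N(z)+\tau\Pi z=\tau^2a$ form a nonempty compact subset of $B$. For small $\tau$ they lie outside $\Sigma$ and are not critical, so they are finite in number. By (D1) and (D2), their number is a constant $k$ for all small $\tau$. Listed in lexicographic order, they are bounded definable functions of $\tau$. Apply (D5) to their coordinates, with a common $d$, and substitute $\tau=s^d$. □

The rest of this section does not use (2). Without it the regularization path may be unavailable, and we replace it by a system of difference equations that locates a minimizer of a scalar function.

Put $\nu_0=0$ and $\nu_n=2+2\nu_{n-1}$. For $n\ge1$ write $\xi\in\mathbb R^{\nu_n}$ as $(u,u',\xi_1,\xi_2)$, with $u,u'\in\mathbb R$ and $\xi_1,\xi_2\in\mathbb R^{\nu_{n-1}}$. For $f:\mathbb R^n\to\mathbb R$ define recursively $\pi(\xi):=(u,\pi(\xi_1))\in\mathbb R^n$ and

$$\Phi_f(\xi):=\big(u'-u,\ \ f(u',\pi(\xi_2))-f(u,\pi(\xi_1)),\ \ \Phi_{f(u,\cdot)}(\xi_1),\ \ \Phi_{f(u',\cdot)}(\xi_2)\big)\in\mathbb R^{\nu_n}.$$

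For $n=0$ both are the empty vector.

Computing $\Phi_f(\xi)$ takes the values of $f$ at $2^n$ points. Each of these values is at most $f(\pi(\xi))+\|\Phi_f(\xi)\|_1$, and each coordinate of $\xi$ is a coordinate of one of these points. So if $f$ is continuous and coercive (that is, $f(z)\to\infty$ as $\|z\|\to\infty$), then

$$\{\xi:f(\pi(\xi))\le c,\ \|\Phi_f(\xi)\|_1\le c\}\ \text{ is compact for every }c.\tag{12}$$

In that case the infimum

$$\kappa_f(t):=\inf\{f(\pi(\xi)):\Phi_f(\xi)=t\}\in[\min f,+\infty]$$

is attained whenever it is finite.

**Algorithm 2.2.** Let $\nu=\nu_n$. Fix a list of all tuples $(R,e,m,s,\xi)$ with positive integers $R,e_1,\dots,e_\nu$, an integer $m\ge2$, a rational $s\in(0,1/4]$ and $\xi\in\mathbb Q^\nu$.

*Step 1.* Take the next tuple. With $P_R$ the projector onto the ball of radius $R$ about $0$, define

$$f(z):=\|N(P_Rz)\|+\|z-P_Rz\|,\qquad H(\xi,\sigma):=\Phi_f(\xi)-(\sigma^{e_1},\dots,\sigma^{e_\nu}).$$

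*Step 2.* Apply Procedure A to $(\xi,s)$. If it fails, or if the new pair has $f(\pi(\xi))>2s$, go to Step 1. Otherwise output $\Pi(\pi(\xi))$ and repeat Step 2.

The analysis uses the familiar device of successively smaller parameters. Call $T\subset\mathbb R^k$ *thick* if its section $\{t':(t_1,t')\in T\}$ is thick for all sufficiently small $t_1>0$. In $\mathbb R^0$, thick means nonempty. By induction, thick sets are nonempty, and supersets, finite intersections and products of thick sets are thick.

**Lemma 2.5.** *Let $T\subset\mathbb R^k$ be definable.*

(i) *Either $T$ or its complement is thick. If $T$ is null, its complement is thick.*

(ii) *If $T$ is thick, there are positive integers $e_1=1,e_2,\dots,e_k$ with $(s^{e_1},\dots,s^{e_k})\in T$ for all small $s>0$.*

**Proof.** (i) The set of $t_1$ with a thick section is definable. By (D2) it either contains or misses some interval $(0,\varepsilon)$, and the first claim follows by induction on $k$. A thick Borel set has positive measure by Fubini's theorem, which gives the second claim.

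(ii) Suppose that $l<k$ and that the section at $(s^{e_1},\dots,s^{e_l})$ is thick for small $s$. This is true for $l=1$. Let $\varepsilon(s)$ be the supremum of those $\varepsilon\le1$ for which the sections at $(s^{e_1},\dots,s^{e_l},t)$, $0<t<\varepsilon$, are all thick. This function is positive and definable. By (D5) there is $e_{l+1}$ with $s^{e_{l+1}}<\varepsilon(s)$ for small $s$. Continue until $l=k$. □

**Lemma 2.6.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous, coercive and definable. For every $\varepsilon>0$ the set $\{t:\kappa_f(t)<\min f+\varepsilon\}$ is thick.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Put

$$h(u):=\min f(u,\cdot),\qquad h_t(u):=\kappa_{f(u,\cdot)}(t)\quad(t\in\mathbb R^{\nu_{n-1}}).$$

Then $h$ is continuous and coercive, and $h_t\ge h$. The induction hypothesis says that

$$\{t:h_t(u)<h(u)+\delta\}\ \text{ is thick for every }u\text{ and every }\delta>0.\tag{13}$$

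Let $E_t$ consist of the discontinuities of $\min\{h_t,h+\varepsilon/2\}$ and the boundary points of $\{u:h_t(u)<h(u)+\varepsilon/2\}$. These sets form a definable family. By (D2) and (D4) they are finite, with at most $q$ points, where $q$ is independent of $t$.

Call $u$ *exceptional* if $\{t:E_t\cap I\ne\emptyset\}$ is thick for every open interval $I\ni u$. There are at most $q$ exceptional points. Indeed, otherwise we could place disjoint intervals about $q+1$ of them and find a single $t$ for which $E_t$ meets them all.

If $u$ is not exceptional, Lemma 2.5(i) gives an open interval $I\ni u$ such that $E_t\cap I=\emptyset$ for a thick set of $t$. By (13) we may also require $h_t(u)<h(u)+\varepsilon/2$. For these $t$, since $I$ is connected,

$$h_t\text{ is continuous and }h_t<h+\varepsilon/2\text{ on }I.\tag{14}$$

By a finite covering, (14) holds for a thick set of $t$ on any compact interval without exceptional points.

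Let $b$ be the largest minimizer of $h$. Take any $w>0$ so small that $h<\min f+\varepsilon/2$ on $[b-w,b+w]$, and that this interval has no exceptional point other than possibly $b$. The function $\varphi(u):=h(u+w)-h(u)$ satisfies $\varphi(b-w)\le0<\varphi(b)$. Take any $v\in(0,\varphi(b))$, and choose $b-w<u_1<u_2<b$ with $\varphi(u_1)<v<\varphi(u_2)$.

Apply (14) on $[u_1,u_2]$ and $[u_1+w,u_2+w]$, and apply (13) with a small $\delta$ at their four endpoints. We obtain a thick set $T$ such that, for all $t',t''\in T$, the function

$$u\mapsto h_{t''}(u+w)-h_{t'}(u)$$

is continuous on $[u_1,u_2]$, less than $v$ at $u_1$, and greater than $v$ at $u_2$. It therefore equals $v$ at some $u$. Let $\xi_1$ and $\xi_2$ attain the infima $h_{t'}(u)$ and $h_{t''}(u+w)$, and put $\xi=(u,u+w,\xi_1,\xi_2)$. Then

$$\Phi_f(\xi)=(w,v,t',t''),\qquad f(\pi(\xi))=h_{t'}(u)<\min f+\varepsilon.$$

This holds for all small $w$, then all small $v$, and then all $(t',t'')$ in the thick set $T\times T$, as required. □

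## 3. Convergence and convergence rate

**Theorem 3.1.** *Let $F$ be continuous on $C$, let $S\neq\emptyset$, and let (2) hold. Unless Algorithm 2.1 stops at a solution, its iterates converge to a solution of (1).*

**Proof.** Suppose there are infinitely many restarts. The restart points converge to $x^\dagger$ by Lemma 2.2, because $\tau\le2^{-i}$ at a restart. By (8), the other steps do not increase the distance to $x^\dagger$. Hence $x_i\to x^\dagger$.

Suppose there are finitely many restarts. After the last one, $\|x_i-x^*\|$ is nonincreasing for each $x^*\in S$, so $\{x_i\}$ is bounded. If $\rho(x_i)\ge\varepsilon>0$ for all large $i$, Lemma 2.1(ii) keeps $\beta_i$ away from zero. There are then infinitely many serious steps, each reducing $\|x_i-x^*\|^2$ by a fixed amount, which is impossible. So $\liminf\rho(x_i)=0$, and some accumulation point $\bar x$ lies in $S$. Since $\|x_i-\bar x\|$ is eventually nonincreasing, $x_i\to\bar x$. □

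The next result uses the hypotheses of [10, Theorem 3.2]. The error bound there is stated for $r_\mu$, and by (3) it implies (15).

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, suppose that $F$ is Lipschitz continuous on $C$ with modulus $L$, and that for some $c,\delta>0$,*

$$\operatorname{dist}(x,S)\le c\rho(x)\quad\text{whenever }x\in C,\ \rho(x)\le\delta.\tag{15}$$

*Unless Algorithm 2.1 stops at a solution, $\operatorname{dist}(x_i,S)=O(\lambda^i)$ for some $\lambda\in(0,1)$.*

**Proof.** Write $D_i:=\operatorname{dist}(x_i,S)$. By Theorem 3.1, (15) applies to $x_i$ for all $i\ge i_0$, say. Fix an integer $j\ge0$ with $2^{-j}L\le1/2$. Then $\beta_i\ge2^{-j}$ for all $i$, and at most $j$ null steps occur in a row.

Let $i\ge i_0$. By (8) and (15), a serious step gives $D_{i+1}\le qD_i$ with a fixed $q\in(0,1)$. By Lemma 2.2, a restart gives $D_{i+1}\le cK2^{-i}$. Put $\lambda:=\max\{1/2,q^{1/(j+1)}\}$. If none of the iterations $l,\dots,i-1$ is a restart, where $l\ge i_0$, then $D_i\le q^{-1}\lambda^{i-l}D_l$. Take the smallest such $l$. Either $l=i_0$ or $D_l\le2cK\lambda^l$, and the result follows. □

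We now come to the main result, in which neither Lipschitz continuity nor (15) is assumed.

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, suppose that $C$ and the graph of $F$ are subanalytic. Unless Algorithm 2.1 stops at a solution, there is $\theta>1$ such that*

$$\|x_i-x^\dagger\|\le2^{-\theta^i}\quad\text{for all sufficiently large }i.$$

**Proof.** We first exhibit a tuple that Procedure B would never abandon. Take $a$, $d$ and $\zeta_1,\dots,\zeta_k$ from Lemma 2.4. By (D6), $H$ is Hölder continuous with some exponent $\gamma>0$ on $\{\|z\|\le K+1\}\times[0,1]$. Choose $m>2d/\gamma$ so large that Lemma 2.3 applies to every branch. Next choose $\bar s\le1/4$ so that, for $0<s\le\bar s$, the conclusions of Lemmas 2.3 and 2.4 hold and

$$\|z-\zeta_j(s)\|\le s^m\ \Longrightarrow\ \|H(z,s)\|\le s^{2d}\qquad(j=1,\dots,k).\tag{16}$$

Fix a rational $s\in(0,\bar s]$. The set $\{z:\|H(z,s)\|\le s^{2d}\}$ is compact by Lemma 2.2. Hence there is a rational $\eta>0$ such that every $z$ with $\|H(z,s)\|\le\eta$ lies within $s^m$ of some $\zeta_j(s)$.

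For the tuple $(a,d,m,s,\eta)$, Step B1 thus produces a point with $\|z-\zeta_j(s)\|\le s^m$ for some $j$. By Lemma 2.3, Procedure A never fails and preserves this inequality. By (16), the test in Step B2 is always passed.

Only finitely many tuples precede this one, and each abandoned tuple takes finitely many evaluations. So Procedure B eventually stays forever with some tuple, which need not be the one just constructed. Its $l$th report $(y_l,\tau_l)$ for that tuple occurs at iteration $i_l=i_0+bl$, where $i_0$ and $b$ are constants. Since $\tau_l\le4^{-2^l}$, this report causes a restart for all large $l$.

By Lemma 2.2, $y_l\to x^\dagger$. By (5) and the nonexpansiveness of $\Pi$, we get $\|y_l-x^\dagger\|\le2^{1-2^l}$. Now (8) shows that, for large $l$ and $i_l<i\le i_{l+1}$,

$$\|x_i-x^\dagger\|\le2^{1-2^l},\qquad l\ge(i-i_0)/b-1.$$

The assertion follows for every $\theta\in(1,2^{1/b})$. □

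Finally we remove condition (2).

**Theorem 3.4.** *Let $F$ be continuous on $C$, let $C$ and the graph of $F$ be subanalytic, and let $S\ne\emptyset$. Condition (2) is not assumed. Denote by $y_i$ the latest output of Algorithm 2.2 after $i$ evaluations of $F$. Then there are $\bar x\in S$ and $\theta>1$ such that $y_i$ is defined and $\|y_i-\bar x\|\le2^{-\theta^i}$ for all sufficiently large $i$.*

**Proof.** Choose an integer $R\ge1$ such that $N$ has a zero of norm at most $R$. The corresponding $f$ is continuous, coercive and definable, and $\min f=0$. Let $V$ be the set of values that $\Phi_f$ takes at critical points or at points near which it is not $C^2$. This set is definable, and it is null by (D4) and Sard's theorem. By Lemmas 2.5(i) and 2.6, the definable set

$$\{(\varepsilon,t):\kappa_f(t)<\varepsilon,\ t\notin V\}$$

is thick. By Lemma 2.5(ii), it contains $(s,t(s))$ for small $s>0$, where each coordinate of $t(s)$ is a positive integer power of $s$.

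By (D3) there is a definable $\xi(s)$ with $\Phi_f(\xi(s))=t(s)$ and $f(\pi(\xi(s)))<s$. It is bounded by (12). So by (D5), $\zeta(s):=\xi(s^d)$ extends analytically to $0$ for some $d$. Let $e$ be the vector of exponents of $t(s^d)$. Since $t(s^d)\notin V$, the mapping $\zeta$ is a regular branch of the $H$ in Step 1, and $f(\pi(\zeta(s)))\le s$.

By (D6), for large $m$ and small $s$, the inequality $\|\xi-\zeta(s)\|\le s^m$ implies $f(\pi(\xi))\le2s$. Take $m$ large, then a small rational $s$, and then a rational $\xi$ satisfying this inequality. By Lemma 2.3, the tuple $(R,e,m,s,\xi)$ would never be abandoned.

Algorithm 2.2 therefore eventually stays forever with some tuple. For that tuple, its points $\xi_l$ converge to some $\xi_\infty$ at the rate (5). The test in Step 2 gives $f(\pi(\xi_\infty))=0$, and so $N(\pi(\xi_\infty))=0$. By (4), $\bar x:=\Pi(\pi(\xi_\infty))$ lies in $S$. Both $\pi$ and $\Pi$ are nonexpansive, so the $l$th output for this tuple is within $2^{1-2^l}$ of $\bar x$. Each output costs a fixed number of values of $F$ and projections, and we conclude as in Theorem 3.3. □

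## 4. Examples

We report no numerical tests. The following examples compare the theorems with those of [10] and show that the form of the rate is optimal.

**Example 1.** Let $C=[0,\infty)$ and $F\equiv1$. The hypotheses of all four theorems hold, and $S=\{0\}$. Run the algorithm of [10] with the admissible parameters $\mu=1$, $\sigma=1/2$ from $x_0=1$. Its linesearch accepts the unit step, and its half-space is $\{v:(1+x_i)v\le x_i\}$. Hence $x_i=1/(i+1)$. The rates of Section 3 are thus false for the original algorithm in general.

**Example 2.** Let $C=\mathbb R^3$ and $F(u,v,w)=(u^{1/3},(1+w^2)v^3,0)$. The problem is semialgebraic, $S$ is the $w$-axis, and (2) holds, so Theorem 3.3 applies. However, $F$ is not monotone and is not Lipschitz continuous near any solution, and no solution is isolated. The bound (15) fails too, since $\rho(0,v,0)=|v|^3$.

**Example 3.** This is an adversary argument in the spirit of [3]. Let $C=[-1,1]$, and consider any deterministic method that evaluates $F$ at points $u_1,u_2,\dots\in C$, each determined by the earlier values. We construct an entire function $F$ with $1/2\le F'\le3/2$ on $C$, whose zero $x^*\in C$ satisfies

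$$|u_k-x^*|\ge\tfrac12\,16^{-3^k}\quad\text{for all }k.\tag{17}$$

Put $\delta_k:=16^{-3^k}$, $F_0(x):=x$ and $b_0:=0$. At stage $k$, let $u_k$ be the $k$th point that the method chooses for $F_{k-1}$. Choose $b_k=b_{k-1}\pm\delta_k$ with $|b_k-u_k|\ge\delta_k$. Since $\sum_{j>k}\delta_j\le\delta_k/2$, we will have $|b_l-u_k|\ge\delta_k/2$ for all $l\ge k$. Define

$$G_k(x):=\prod_{j<k}(x-u_j),\qquad c_k:=F_{k-1}(b_k)/G_k(b_k),\qquad F_k:=F_{k-1}-c_kG_k.$$

Then $F_k(b_k)=0$, and the values at $u_1,\dots,u_{k-1}$ are unchanged.

We have $|G_k(b_k)|\ge2^{1-k}\delta_k^{1/2}$. If $|F_{k-1}'-1|\le1/2$ on $C$, it follows that $|c_k|\le2^k4^{-3^k}$. Since $|G_k'|\le4^k$ on $C$ and $\sum_{k\ge1}8^k4^{-3^k}<1/2$, induction gives $|F_k'-1|\le1/2$ for every $k$.

The bound on $c_k$ also shows that $F_k$ converges locally uniformly in the complex plane to an entire function $F$. The method chooses the same points $u_k$ for $F$, and $x^*:=\lim b_k$ is the unique solution of (1). This proves (17).

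Any iterate of a method can be added to its evaluation points. So even for analytic, strongly monotone problems in one variable, the rate in Theorems 3.3 and 3.4 can be improved only in the value of $\theta$.
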